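# The Capacity of Symmetric PIR with Distributed Byzantine Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric private information retrieval from $N$ servers, any $T$ of which may collude, has vanishing-error capacity $1-\frac{T+B}{N}$ against an adversary who observes $E$ links and overwrites $B$ answers, provided that $E+B<N$ [1]. We consider instead a team of agents who together may observe every link. Each agent observes at most $E\ge1$ links, and the team exchanges $\Gamma$ bits. We study one-round schemes with at least two $L$-bit messages, fixed-length answers, unrestricted common randomness and $N>T+B$.

For queries of length $o(L)$ and $\Gamma=\gamma L$ with $\gamma>0$, we show that the capacity is $\frac{N-2B-E}{\gamma N}$, clipped to the interval from $(1-\frac{T+2B}{N})^+$ to $1-\frac{T+B}{N}$. For unrestricted queries we determine the capacity whenever $\Gamma=2^{o(L)}$. It equals $1-\frac{T+B}{N}$ for all such $\Gamma$ exactly when $E+2B<N$. In that case decoding succeeds even if every agent knows the messages, the common randomness and all the answers.

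## I. Introduction

In symmetric private information retrieval (SPIR), a user retrieves one of $K$ messages replicated at $N$ servers. No $T$ servers may learn which message is wanted, and the user may learn nothing about the other messages [2]. A Byzantine adversary replaces up to $B$ answers, and the damage it can do depends on what it sees. We ask whether some link must really escape observation for the damage to be small, or whether it is enough that the observations cannot be brought together in one place.

Two capacities frame the question. Against an omniscient adversary, the zero-error capacity is [3]
$$C_0=\Big(1-\frac{T+2B}{N}\Big)^+ .$$
Privacy costs $T$ answers and each error costs two. Wang, Sun and Skoglund [1] showed that each error costs only one answer if the error probability need only vanish and the adversary observes $E<N-B$ links. The capacity is then
$$C_1=1-\frac{T+B}{N}.$$
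Their scheme uses an *untouched server*, or alternatively a secret channel, to deliver a hash of which the adversary learns nothing.

That idea comes from network coding [4], [5], and thresholds for a single limited-view adversary on parallel links are given in [6]. Later work on Byzantine SPIR [7] studies corrupt servers that share all their information. Adversaries that cannot pool their knowledge have been studied in secret sharing. Bishop and Pastro [8] construct short robust shares against corrupt players who do not communicate. Kumar, Meka and Sahai [9] obtain secrecy against *bounded collusion protocols*, in which each leaked bit depends on a few shares. To our knowledge, no capacity result for error correction against such protocols was known.

We let the Byzantine adversary run a protocol of this kind, with $E$ links per agent and $\Gamma$ bits in total. Our results concern one round, fixed-length answers and unrestricted common randomness.

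1. If the queries have length $o(L)$, we find the capacity for every limiting value of $\Gamma/L$. The agents can force the rate down to $C_0$ essentially when they can afford to assemble $N-2B$ answers in one place.
2. If the query length is unrestricted, as in [1], we find the capacity for subexponential $\Gamma$. When $E+2B<N$ it stays at $C_1$, with upload polynomial in $\Gamma+L$.

So no server has to be untouched, and when $E+2B<N$ no answer has to be secret. Already for $B$ jammers that do not communicate, pooling their views and applying [1] gives $C_1$ for $E<N/B-1$, whereas the exact condition is $E\le N-2B$. The results also show that long queries can strictly increase the download capacity.

*Notation:* $[1:n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $A_{\mathcal I}=(A_i)_{i\in\mathcal I}$. The matrix $[X;Y]$ has $X$ stacked above $Y$. Logarithms are binary. Asymptotic notation refers to $L\to\infty$ with $N,K,T,B,E$ fixed. We write
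$$h=N-B,\qquad m=N-T-B,\qquad c=N-2B .$$

## II. Problem Setup

Let $K\ge2$, $T,B\ge1$, $N>T+B$ and $1\le E\le N$. The messages $W_1,\dots,W_K$ are independent uniform $L$-bit strings. The servers also share an independent finite random variable $S$ of unrestricted size. Put $\Omega=(W_{[1:K]},S)$.

The user's private randomness $\mathcal Q$ is independent of $\Omega$. Together with the desired index $k$, it determines the queries $Q_1,\dots,Q_N$. Server $n$ returns $A_n\in\{0,1\}^{d_n}$, a function of $(Q_n,\Omega)$. *Link $n$* is the pair $(Q_n,A_n)$.

*User-privacy* requires that the law of $Q_{\mathcal T}$ not depend on $k$ when $|\mathcal T|\le T$. *Database-privacy* requires
$$I(W_{\bar k};A_{[1:N]},\mathcal Q)=0,$$
where $W_{\bar k}$ denotes the undesired messages. Both constraints are exact.

**Distributed adversary model.** The agents know the scheme and have unlimited computing power. They share random coins independent of $(\Omega,\mathcal Q)$, and a board that is initially empty.

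- In each of $\Gamma$ steps, the board and the coins determine a set of at most $E$ links. An agent appends one bit, which is any function of these links, the board and the coins.
- The final board and the coins determine a set $\mathcal B$ of at most $B$ links and, for each $n\in\mathcal B$, a set $\mathcal E_n$ of at most $E$ links. The *jammer* of link $n$ replaces $A_n$ by any function of the links in $\mathcal E_n$, the board and the coins.

The adversary in the untouched server model of [1] is the special case in which all observed sets coincide. The received answers $\widetilde A_{[1:N]}$ are computed from the links and the coins, so they inherit database-privacy.

The user estimates $W_k$ from $\mathcal Q$ and $\widetilde A_{[1:N]}$. Let $D=\sum_n d_n$. A rate $R$ is *achievable* if there are schemes with $\liminf L/D\ge R$ whose error probability, maximized over $k$ and over adversaries with budget $\Gamma=\Gamma(L)$, tends to $0$. The supremum of the achievable rates is $C$. If the queries must have total length $o(L)$, the supremum is $C_{\rm short}$.

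## III. Main Result

Assume that $\Gamma/L\to\gamma\in[0,\infty]$. For $\gamma>0$ define
$$\Phi(j)=\max\Big\{C_0,\ \min\Big\{C_1,\ \frac{j}{\gamma N}\Big\}\Big\},$$
where $j/\infty=0$.

**Theorem 1.** *If $\gamma>0$, then*
$$C_{\rm short}=\Phi(N-2B-E).$$
*If $\gamma=0$, then $C_{\rm short}=C=C_1$ for $E\le N-2B$, and $C_{\rm short}=C=C_0$ otherwise.*

**Theorem 2.** *If $\gamma>0$ and $\log\Gamma=o(L)$, then*
$$C=\begin{cases}C_1,&E<N-2B,\\ \Phi(1),&E=N-2B,\\ C_0,&E>N-2B.\end{cases}$$
*In the first case, each fixed rate below $C_1$ is achievable with queries of length polynomial in $\Gamma+L$. The error probability then vanishes even if all agents are given $\Omega$ and $A_{[1:N]}$.*

*If instead $(\log\Gamma)/L\to\infty$, then $C=C_0$ for every $E\ge 1$.*

Agents who are given $\Omega$ could copy undesired messages into their forgeries. For such agents, database-privacy is claimed only for the answers that the servers send.

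Achievability is proved in Section IV and the converse in Section V.

## IV. Achievability

The rate $C_0$ is achievable against every adversary with queries of constant length [3]. We construct schemes for the higher rates.

### A. Example: $N=4$, $T=1$, $B=1$, $E=1$

This example is informal. Here $C_0=1/4$ and $C_1=1/2$. In the usual linear scheme, the answers $Y_1,\dots,Y_4$ have $d=L/2$ bits each. Any three of them determine an array $X$ containing $W_k$. The user therefore has four candidates, and each agrees with $X$ on at least two unjammed links.

Attach a short checksum $f(X)$, where $f$ is public but was chosen at random. If $\Gamma$ slightly exceeds $d$, the checksum is useless. One agent posts $Y_1$ and its checksum. The agent on link 2 picks $X'$ consistent with links 1 and 2, and forges link 3 accordingly.

If $\Gamma$ is below $d$, a strategy for the team can be written down in about $2^{d+\Gamma}$ bits. It must predict new values of $f$ for a substantial fraction of the $2^{2d}$ pairs $(Y_1,Y_2)$, and it is too short to do so.

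Thus the rate $1/2$ survives up to $\gamma=1/2$. Beyond that point we lengthen the answers to $d\approx\Gamma$ and obtain the rate $1/(4\gamma)$, which meets $C_0$ at $\gamma=1$.

With long queries, the user can choose the checksum function and split its description among the servers. Posting all the answers is then no longer enough to forge.

### B. General parameters

All three schemes use the following linear retrieval from [1]. Fix $q=2^r>N$ and distinct $\lambda_1,\dots,\lambda_N\in\mathbb F_q$. Let $g_n=(1,\lambda_n,\dots,\lambda_n^{h-1})$.

Suppose the servers hold a table $V=[V_1;\dots;V_J]$ with entries in $\mathbb F_q^{m\times l}$. Let $e_j$ be the selection matrix with $e_jV=V_j$. To retrieve $V_j$, the user draws a uniform $U\in\mathbb F_q^{T\times Jm}$ and sends $g_n[U;e_j]$ to Server $n$. Using a fresh uniform mask $S_0\in\mathbb F_q^{T\times l}$ from the common randomness, the server returns
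$$Y_n=g_nX,\qquad X=[UV+S_0;\,V_j]. \tag{1}$$
Each $Y_n$ has $d=lr$ bits, and each table entry has $md$ bits. The query length does not depend on $l$. Any $T$ queries are jointly uniform. The upper block of $X$ is uniform and independent of $(U,V)$, so the answers reveal only $V_j$.

Any $h$ of the $g_n$ are linearly independent. Hence every set $\mathcal H$ of $h$ links yields a *candidate* $X^{\mathcal H}$, the solution of $g_nX^{\mathcal H}=\widetilde Y_n$ for $n\in\mathcal H$.

Each scheme below specifies a test for $\mathcal H$, and the user decodes from the first set that passes. A set of $h$ unjammed links always passes and gives the right candidate. To bound the probability that a wrong candidate passes, we use
$$|\mathcal H\setminus\mathcal B|\ge c. \tag{2}$$

#### 1) Sublinear communication

Let $\gamma=0$ and $E\le c$. We use pairwise authentication, as in [10], [6], [8].

Retrieve $W_k$ by (1) with $d=L/m+O(1)$, and put $\kappa=\Gamma+\lceil\sqrt L\rceil$. View a $d$-bit string $y$ as a sequence $y_1,y_2,\dots$ over $\mathbb F_{2^\kappa}$. Its tag under the key $(a,b)$ is $b+\sum_{i\ge1} y_ia^i$. Under a uniform key, one tag reveals nothing about $a$. A forgery for a different string is valid only if $a$ is a root of a given nonzero polynomial of degree at most $d$. This has probability at most $d2^{-\kappa}$.

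Take an independent uniform key for every ordered pair $(j,n)$. For $j\ne n$, the key comes from the common randomness and is included in $A_j$. For $j=n$, it comes from the user and is included in $Q_n$. Server $n$ sends the tags of $Y_n$ under the $N$ keys $(j,n)$. The keys are independent of $k$ and of the messages, so both privacy constraints hold. A set $\mathcal H$ passes if the tag for $(j,n)$ verifies for all $j,n\in\mathcal H$.

Suppose $\mathcal H$ passes and $\widetilde Y_n\ne Y_n$ for some $n\in\mathcal H$. By (2), the set $\{n\}\cup(\mathcal H\setminus\mathcal B)$ has more than $E$ elements, so it contains some $j\notin\mathcal E_n$. The user holds the true key $(j,n)$, and this key appears only on link $j$.

Fix the coins. For each fixed value of the board, the jammer's output is a function of links that reveal at most one tag under this key. A union bound over boards and pairs bounds the error probability by $2^\Gamma N^2d2^{-\kappa}\to0$. Since $\kappa=o(L)$, the queries are short and the rate tends to $C_1$.

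#### 2) Linear communication

Let $0<\gamma<\infty$ and $\kappa=mr\lceil\sqrt L\rceil$. This scheme uses functions $f_1,\dots,f_N:\mathbb F_q^{h\times l}\to\{0,1\}^\kappa$ and has two versions.

- In the *public version*, used for $E<c$, the functions are a fixed part of the scheme and the queries have constant length. Put $E'=E$.
- In the *private version*, used for $E=c$, the user draws the functions uniformly and includes $f_n$ in $Q_n$. These queries are exponentially long. Put $E'=E-1$.

Fix $\delta>0$, and let $d$ be the least multiple of $r$ with
$$d\ge\max\Big\{\frac Lm,\ \frac{(1+\delta)\Gamma}{c-E'}\Big\}. \tag{3}$$
Extend each message to $md$ uniform bits using common randomness, and apply (1).

The pair $\theta=(k,U)$ ranges over a set $\Theta$ of constant size. The servers do not know $\theta$. They can nevertheless compute the array $X_{\theta'}$ in (1) for every $\theta'\in\Theta$. Write $X=X_\theta$.

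The servers share independent uniform $\kappa$-bit pads $P_{n,\theta'}$. Server $n$ also sends
$$\tau_{n,\theta'}=f_n(X_{\theta'})\oplus P_{n,\theta'}\qquad\text{for all }\theta'\in\Theta .$$
Through a second, independent instance of (1), the user retrieves $P_\theta=(P_{n,\theta})_n$ from the table $(P_{\theta'})_{\theta'\in\Theta}$. A set $\mathcal H$ now gives candidates $X^{\mathcal H}$ and $P^{\mathcal H}$. It passes if
$$\widetilde\tau_{n,\theta}\oplus P_n^{\mathcal H}=f_n(X^{\mathcal H}) \tag{4}$$
for all $n\in\mathcal H$.

Any $T$ queries of the second retrieval are uniform given $\theta$, so user-privacy holds. The pads with $\theta'\neq\theta$ remain hidden. The user therefore learns only $X$, its checksums and independent random strings, and database-privacy holds. Each answer has $d+o(L)$ bits, so the rate tends to
$$\min\Big\{C_1,\ \frac{c-E'}{(1+\delta)\gamma N}\Big\}. \tag{5}$$

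We bound the error by counting strategies, in the spirit of probabilistic constructions of tamper-detection codes [11]. Let $\xi$ consist of $\theta$, the queries and answers of the second retrieval, and all $\tau_{n,\theta'}$ with $\theta'\ne\theta$. Because the pads and masks are fresh, $\xi$, $X$ and the functions are mutually independent, and $X$ is uniform. Given $\xi$, link $j$ is determined by its *display*
$$(g_jX,\ f_j(X))\in\{0,1\}^{d+\kappa},$$
together with $f_j$ in the private version.

A *plan* is a deterministic $\Gamma$-step board protocol on the displays, followed by a rule for each of the $N$ received answers. Each step and each rule reads at most $E$ displays, selected by the board. Fixing $\xi$, the coins and the functions turns every adversary into a plan. An unjammed answer is simply computed from its own display.

Fix $\theta$, a set $\mathcal H$, a subset $\mathcal C\subset\mathcal H$ of size $c$, and $n\in\mathcal H\setminus\mathcal C$. A plan *wins at $X$* if $X^{\mathcal H}\ne X$, $g_{\mathcal C}X^{\mathcal H}=g_{\mathcal C}X$, and (4) holds for this $n$. By (2), a decoding error implies a win for one of a constant number of triples $(\mathcal H,\mathcal C,n)$.

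**Lemma 1.** *Fix also a plan, the functions $f_j$ with $j\ne n$, and a value $y$. Let $f_n$ be uniformly random. With probability at least $1-\exp(-2^{cd+1}/L^2)$, the plan wins at no more than a fraction $2^{-\kappa}+1/L$ of the slice $\{X:g_nX=y\}$.*

*Proof:* Partition $\mathbb F_q^{h\times l}$ into $2^{cd}$ fibers according to $g_{\mathcal C}X$. The $c+1\le h$ rows $g_{\mathcal C},g_n$ are independent, so the slice meets all fibers in the same number of points.

A win at $X$ requires $X^{\mathcal H}$ to lie in the fiber of $X$. Whether the plan wins at $X$ therefore depends only on the restriction of $f_n$ to that fiber. Hence the winning fraction is an average of $2^{cd}$ independent variables in $[0,1]$.

Given $f_n(X)$, both $X^{\mathcal H}$ and the left side of (4) are determined. If $X^{\mathcal H}\ne X$, then $f_n(X^{\mathcal H})$ is still uniform. So each variable has mean at most $2^{-\kappa}$, and Hoeffding's inequality gives the claim. $\square$

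By (3),
$$cd-(\Gamma+E'd)\ge\delta\Gamma=(\delta\gamma+o(1))L. \tag{6}$$

*Public version.* A plan consists of $O(2^\Gamma)$ sets and functions. Each function has at most $E(d+\kappa)$ input bits and $O(L)$ output bits. The logarithm of the number of plans is thus at most $2^{\Gamma+Ed+o(L)}$. By (6), Lemma 1 survives a union bound over all plans, all $2^d$ slices and all $(\theta,\mathcal H,\mathcal C,n)$. So some fixed $f_1,\dots,f_N$ give error probability $O(1/L)$ against every adversary.

*Private version.* Fix the adversary, its coins, $\xi$, the triple $(\mathcal H,\mathcal C,n)$ and all $f_j$ with $j\ne n$. The plan now depends on $f_n$, but only through the steps and rules that read link $n$. On a slice, $g_nX$ is constant, so these functions have at most $(E-1)d+E\kappa$ varying input bits.

Consequently the restriction of the plan to a slice belongs to a family that does not depend on $f_n$. The logarithm of the size of this family is at most $2^{\Gamma+(E-1)d+o(L)}$. By (6), Lemma 1 survives a union bound over the family and the slices. Averaging over $f_n$ and the fixed variables again gives error probability $O(1/L)$.

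Let $\delta\to0$ in (5), and recall that $C_0$ is achievable. We obtain $C_{\rm short}\ge\Phi(c-E)$, and $C\ge\Phi(1)$ when $E=c$.

#### 3) Subexponential communication

Let $E<c$, so that $c\ge2$, and let $\log\Gamma=o(L)$. We need a checksum that reveals exactly nothing about the undesired messages, but for which the agents cannot find a second preimage. Two-party communication complexity was used to prove security of hash functions in [12]. Here the views overlap, so we need a multiparty bound.

We use the quadratic-character encoding of [13], [14]. Fix a prime $p$ whose least quadratic nonresidue $\nu$ exceeds $c$. By quadratic reciprocity, any prime $p\equiv1\pmod{8\,c!}$ will do.

A vector $x\in\mathbb F_p^c$ *encodes* $0$ if its sum is a nonzero square, and $1$ if its sum is a nonsquare. A *sharing* of a bit is a uniformly random vector that encodes it. Strings are shared bit by bit. The encoding has two properties.

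- *Refreshing.* Replace $x_n$ by $sx_n+u_n$, where $s$ is a uniform nonzero square and $u$ is a uniform vector with sum zero. This turns any encoding of a bit into a sharing of that bit.
- *Selection.* Let $b_0,b_1$ be public bits. Bits $\alpha_1,\dots,\alpha_c$ can be mapped coordinatewise to an encoding of $b_1$ if they all equal $1$, and of $b_0$ otherwise. If $b_0=b_1$, use a constant vector. Otherwise use $\nu^{b_0}(\alpha_1+\nu-c,\alpha_2,\dots,\alpha_c)$.

**The scheme.** Fix $\delta>0$, and put $\kappa=\lceil6\log(\Gamma+L)\rceil$ and $\beta=\lceil\kappa/\delta\rceil$. Split each $W_j$ into $\beta$-bit blocks $W_{j,i}$, padding the last block.

For every set $\mathcal C$ of $c$ servers and every $w\in\{0,1\}^\beta$, the user draws an independent uniform permutation $\pi_{\mathcal C,w}$ of $\{0,1\}^\kappa$. The user shares every value $\pi_{\mathcal C,w}(z)$ independently. Each server in $\mathcal C$ receives its coordinates in its query.

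The servers share independent uniform $\kappa$-bit strings $Z_{j,i,\mathcal C}$. For every $j$ and $i$, the servers in $\mathcal C$ look up their shares of
$$\pi_{\mathcal C,W_{j,i}}(Z_{j,i,\mathcal C}), \tag{7}$$
refresh them with new common randomness, and send them. Through (1), the user also retrieves the entry consisting of $W_k$ and all $Z_{k,i,\mathcal C}$.

A set $\mathcal H$ passes if, for every $i$ and every $\mathcal C\subset\mathcal H$ of size $c$, the received shares for $(k,i,\mathcal C)$ encode the value of (7) computed from the candidate.

The new parts of the queries are independent of $k$, so user-privacy holds. Refreshed shares reveal only the values (7). For $j\ne k$ these values are independent and uniform, because the $Z_{j,i,\mathcal C}$ remain hidden. So database-privacy holds.

Each answer has $L/m+O(\delta L+\kappa)$ bits, so the limiting rate is at least $C_1-O(\delta)$. The queries have $O(\kappa2^{\beta+\kappa})=(\Gamma+L)^{O(1+1/\delta)}$ bits.

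**The error probability.** In the *number-on-forehead* model, each of $c$ players sees all inputs except their own, and the players communicate on a board. In *unique disjointness*, the inputs are $\alpha_1,\dots,\alpha_c\in\{0,1\}^{M'}$. They are promised to have at most one *common coordinate*, at which they all equal $1$. The players must decide whether there is one.

Sherstov [16] proved that every public-coin protocol for this problem with error at most $1/3$ uses at least a constant times $\sqrt{M'}/(2^cc)$ bits. The next lemma combines this bound with the symmetry argument of [14] and with Nayak's method of planting a second preimage in a permutation [15].

**Lemma 2.** *Let $(\pi_w)$ be a finite family of independent uniform permutations of $\{0,1\}^\kappa$, with all values shared independently. The $n$-th coordinates of the sharings form the input of player $n$. Fix $(w_0,z_0)$. Suppose a public-coin number-on-forehead protocol uses $\Gamma'$ bits, and that with probability $\varepsilon$ its public output $(w,z)$ satisfies*
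$$w\ne w_0,\qquad \pi_w(z)=\pi_{w_0}(z_0).$$
*Then $\varepsilon=O\big((\Gamma'+1)2^{-\kappa/2}\big)$, with a constant depending only on $c$.*

*Proof:* Assume $\varepsilon>0$. Extend the protocol arbitrarily, at the same cost, to all arrays of shares. Put $M=2^\kappa$, and take an instance of unique disjointness on the coordinates $[1:M-1]$.

Using public coins, draw $\pi_{w_0}$ and its shares, and put $v=\pi_{w_0}(z_0)$. For each $w\ne w_0$, independently draw a uniform ordering $z_{w,0},\dots,z_{w,M-1}$ of all $\kappa$-bit strings. Also draw a uniform ordering $v_{w,1},\dots,v_{w,M-1}$ of the strings other than $v$. Define
$$\varphi_w(z_{w,t})=\begin{cases}v,&t=0\text{ or }t\text{ is common},\\ v_{w,t},&\text{otherwise}.\end{cases}$$
Selection followed by refreshing produces shares of all these values. The $n$-th shares depend only on $\alpha_n$ and the public coins. Conditioned on the orderings, the results are independent sharings, so their law depends only on the tables $\varphi_w$.

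The players run the protocol on these shares, with independent coins. Say that its output has *type $t$* if it equals $(w,z_{w,t})$ for some $w\neq w_0$. Every player can determine the type.

If there is no common coordinate, the $\varphi_w$ are independent uniform permutations. Type $0$ then has probability $\varepsilon$.

Now suppose that $t^*$ is common. For each $w\ne w_0$, the pair $(z_{w,0},z_{w,t^*})$ is a uniform ordered pair of distinct strings. The table $\varphi_w$ equals $v$ on this pair, and elsewhere it is a uniform injection avoiding $v$. This joint law is the same for all intersecting instances. It is also invariant under exchanging the two members of each pair. Hence types $0$ and $t^*$ have the same probability $\varepsilon'$, which does not depend on the instance.

Repeat the experiment $O(1/\varepsilon)$ times.

- If $\varepsilon'\ge\varepsilon/2$, check whether each nonzero type obtained is a common coordinate. Each check costs two bits. A common coordinate, if there is one, is found with probability at least $2/3$.
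- If $\varepsilon'<\varepsilon/2$, answer "disjoint" exactly when type $0$ has frequency above $3\varepsilon/4$. By the multiplicative Chernoff bound, this is correct with probability at least $2/3$.

In either case unique disjointness is solved with $O((\Gamma'+2)/\varepsilon)$ bits. Sherstov's bound completes the proof. $\square$

Suppose a set $\mathcal H$ passes although its candidate differs from $W_k$ in block $i$. By (2), $\mathcal H$ contains a set $\mathcal C$ of $c$ unjammed links. The candidate then supplies a pair $(w,z)$ with
$$w\ne W_{k,i},\qquad \pi_{\mathcal C,w}(z)=\pi_{\mathcal C,W_{k,i}}(Z_{k,i,\mathcal C}). \tag{8}$$

Fix $\mathcal H,\mathcal C,i$ and $\Omega$, and give $\Omega$ to the agents. Let them post all answers at the start and all forgeries at the end. They use $\Gamma'=\Gamma+O(L)$ bits, and the board now determines $(w,z)$.

Apart from the shares belonging to $\mathcal C$, the queries can be generated by public coins, since they are independent of those shares. Every agent misses some link of $\mathcal C$, because $E<c$. The player associated with that link can simulate the agent. By Lemma 2, the event (8) has probability $O((\Gamma+L)^{-2})$.

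There are $O(L)$ triples $(\mathcal H,\mathcal C,i)$, so the error probability is $O(1/L)$. Letting $\delta\to0$ proves the first case of Theorem 2, including its additional assertions.

## V. Converse

Let $R>0$ be achievable, so that $D\le(1+o(1))L/R$. Number the links so that $d_1\le\dots\le d_N$.

We first recall the cost of privacy [1], [3]. Let $|\mathcal T|\le T$. When some $k'\ne k$ is desired, database-privacy gives $I(W_k;A_{\mathcal T}\mid Q_{\mathcal T})=0$. By user-privacy, $(Q_{\mathcal T},\Omega)$ has the same law when $k$ is desired, so the equality holds then as well. Since $\Omega$ is independent of $\mathcal Q$, it follows that $I(W_k;A_{\mathcal T}\mid\mathcal Q)=0$.

Taking $\mathcal T$ to be the last $\min\{s,T\}$ links of $[1:s]$, we obtain
$$I(W_k;A_{[1:s]}\mid\mathcal Q)\le\sum_{n\le s-T}d_n\le\frac{(s-T)^+}{N}D. \tag{9}$$
The adversary can set the last $B$ answers to zero. Fano's inequality and (9) with $s=h$ then give $R\le C_1$.

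The remaining bounds use the standard symmetrization attack (see, e.g., [6]), which we must implement within the agents' budget. Let $\mathcal C=[1:c^+]$, and split the other links into sets $\mathcal B_0,\mathcal B_1$ of size at most $B$.

Let the shared coins contain independent samples $\Omega_1,\Omega_2,\dots$ from the law of $\Omega$. A sample *matches* link $n$ if it produces $A_n$ on the query $Q_n$. Let $\Omega'$ be the first sample that matches all links of $\mathcal C$, and denote its messages and answers by primes. Given $(\mathcal Q,A_{\mathcal C})$, the variables $\Omega$ and $\Omega'$ are independent and identically distributed.

**Lemma 3.** *Suppose that, for each $b\in\{0,1\}$, some adversary replaces $A_{\mathcal B_b}$ by $A'_{\mathcal B_b}$ with probability $1-o(1)$. Then $R\le C_0$.*

*Proof:* Let $\widehat W$ be the user's output on $(A_{\mathcal C},A'_{\mathcal B_0},A_{\mathcal B_1})$. Correctness under the attack on $\mathcal B_0$ gives $\Pr(\widehat W\ne W_k)=o(1)$.

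Exchanging $\Omega$ and $\Omega'$ preserves their joint law with $\mathcal Q$. Correctness under the attack on $\mathcal B_1$ therefore gives $\Pr(\widehat W\ne W'_k)=o(1)$.

Hence $W'_k=W_k$ with probability $1-o(1)$. But $W'_k$ is conditionally independent of $W_k$ given $(\mathcal Q,A_{\mathcal C})$. Fano's inequality yields $I(W_k;A_{\mathcal C}\mid\mathcal Q)\ge(1-o(1))L$, and (9) with $s=c^+$ completes the proof. $\square$

The hypothesis of Lemma 3 holds in each of the following four cases.

**(a) $E>c$.** The jammer of link $n$ observes $\mathcal C\cup\{n\}$, finds $\Omega'$ and computes $A'_n$. No communication is needed.

**(b) Short queries, $E\le c$, $\gamma>0$ and $R>\frac{c-E}{\gamma N}$.** The agents post all queries and the answers $A_{[1:c-E]}$. This takes at most $(c-E)D/N+o(L)$ bits, which is at most $\Gamma$ for large $L$. Every jammer observes the other $E$ links of $\mathcal C$. It can then find $\Omega'$ and compute its forgery from the posted query.

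**(c) $E=c$, $\gamma>0$ and $R>\frac1{\gamma N}$.** Let $\mathcal C^-=\mathcal C\setminus\{1\}$. An agent observing $\mathcal C$ posts the position of $\Omega'$ in the subsequence of samples that match $\mathcal C^-$. The jammer of link $n$ observes $\mathcal C^-\cup\{n\}$, recovers $\Omega'$ and computes $A'_n$.

To bound the cost, condition on $(\mathcal Q,A_{\mathcal C^-})$. Then $A_1$ and the first answers of the samples in this subsequence are independent, with a common law $\mu$ on at most $2^{d_1}$ values. The position exceeds $J$ with probability
$$\sum_a\mu(a)(1-\mu(a))^J\le 2^{d_1}/J. \tag{10}$$
Take $J=L2^{d_1}$. The attack fails with probability at most $1/L$, and it uses at most $D/N+O(\log L)\le\Gamma$ bits for large $L$.

**(d) $(\log\Gamma)/L\to\infty$.** For each of the first $L2^D$ samples and each link of $\mathcal C$, an agent posts whether the sample matches the link. This takes $2^{O(L)}\le\Gamma$ bits. As in (10), the board identifies $\Omega'$ except with probability at most $1/L$. Each jammer needs only its own link.

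Case (a) gives the bound $C_0$ for $E>c$ in both theorems. Together with $R\le C_1$, case (b) gives $C_{\rm short}\le\Phi(c-E)$, and case (c) gives $C\le\Phi(1)$ for $E=c$. Case (d) gives the last statement of Theorem 2. This proves both theorems.

## VI. Conclusion

The capacity $1-\frac{T+B}{N}$ of [1] can be attained with no secret channel and no untouched server. For $E+2B<N$, short queries retain it until the agents can exchange $N-2B-E$ whole answers. Long queries retain it against any subexponential amount of communication.

We have not determined the capacity with unrestricted queries when $E+2B<N$ and $\log\Gamma$ is proportional to $L$. It is also open whether polynomial upload achieves $\Phi(1)$ on the boundary $E+2B=N$.
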